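# Near-Optimal Communication for Distributed Frequency Moments in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $s$ servers holds a non-negative integer vector of dimension $n$ with polynomially bounded entries, and a coordinator wants a $1\pm\varepsilon$ approximation to the $k$-th moment $F_k$ of their sum. For $k\ge2$ the communication complexity is known to be $\tilde\Theta(s^{k-1}/\varepsilon^2)$, attained in two rounds, but the lower bound uses dimension about $s^k/\varepsilon^2$. We determine the complexity in all smaller dimensions, up to polylogarithmic factors, for every fixed real $k>1$ and every $\varepsilon$ below a constant depending on $k$.

There are four further regimes. For $F_2$, apart from an additive $s$, the cost as $n$ grows is successively $ns$, $(ns)^{1/3}\varepsilon^{-4/3}$, $\sqrt s/\varepsilon^2$ and $\sqrt n/\varepsilon$, before it reaches $s/\varepsilon^2$. Three rounds suffice in all four regimes, and for every $k>1$ there are parameters at which two rounds cost polynomially more. For $F_2$ we determine the complexity for every number of rounds.

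## 1 Introduction

Frequency moments are a basic test of what it costs to summarize data that is split among machines. In the *coordinator model*, server $j\in[s]$ holds a non-negative vector $x(j)$ of dimension $n$ and talks only to a coordinator, over a private link. All parties share random bits. Writing $x=\sum_jx(j)$, the coordinator must output $F=F_k(x)=\sum_ix_i^k$ within a factor $1\pm\varepsilon$ with probability $9/10$. A *round* consists of a message from every server followed by the coordinator's replies.

Cormode, Muthukrishnan and Yi [CMY11] gave a protocol of cost $\tilde O(n^{1-2/k}\mathrm{poly}(s/\varepsilon))$ for $k\ge2$. Woodruff and Zhang [WZ12] removed the polynomial dependence on $n$ and proved an $\Omega(s^{k-1}/\varepsilon^2)$ lower bound for all $k>1$. Esfandiari, Kacham, Mirrokni, Woodruff and Zhong [EKM+24] matched this bound in two rounds for $k\ge2$, and showed that one round is not enough for $k>2$. Huang, Xiong, Zhu and Wei [HXZW25] found a simpler protocol. Recently Woodruff, Xie and Zhou [WXZ26] obtained $\tilde O(s+s^{k-1}/\varepsilon^2)$ for $1<k<2$.

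The optimality of all these protocols rests on an instance with about $s^k/\varepsilon^2$ coordinates. With a thousand servers and one percent error, this is of order $10^{10}$ for $F_2$ and $10^{16}$ for $F_4$.

In smaller dimension the available bounds do not meet. Using fewer servers in [WZ12] gives $\Omega(s+n^{1-1/k}\varepsilon^{-2/k})$ when $n\ge\varepsilon^{-2}$. From above, sending everything costs $\tilde O(ns)$, and streaming sketches cost $\tilde O(sn^{1-2/k}\varepsilon^{-4/k})$ for $k\ge2$ [AMS99, WZ21]. For integer $k$, sampling from $x/\|x\|_1$ and applying [AOST17] costs $\tilde O(s+n^{1-1/k}/\varepsilon^2)$. Even for $F_2$ with $n=s=\varepsilon^{-2}$, this leaves the answer between $s$ and $s^{3/2}$. The low-error regime of streaming $F_2$ was settled recently [GZ26], but we know of no study of the following question.

> **Question 1:** What is the complexity of $F_k$ estimation when $n<s^k/\varepsilon^2$?

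In high dimension, [EKM+24] shows that rounds after the second save at most polylogarithmic factors. This conclusion also depends on the lower bound.

> **Question 2:** Do two rounds give the optimal communication in every dimension?

### 1.1 Our Results

Throughout, $k>1$ is a fixed real number, $s\ge2$, $\varepsilon\le\varepsilon_0(k)$, and the entries are polynomially bounded non-negative integers. Put $m=\varepsilon^2n$ and

$$B(X)=s+\min\{ns,\ X^{k-1}/\varepsilon^2\},$$

$$X_3=\max\Big\{m^{1/k},\ \min\big\{s^{1/k},\,(ms)^{1/(2k-1)}\big\}\Big\},\qquad X_2=\min\big\{n^{1/k},\,(ms)^{1/(k+1)}\big\}.$$

Our first theorem answers Question 1.

**Theorem 1.1** (Informal, Theorems 4.1 and 5.3). *For $n\le s^k/\varepsilon^2$, a three round protocol estimates $F_k$ with $\tilde O(B(X_3))$ bits. Every protocol, with any number of rounds, needs $\Omega(B(X_3))$ bits.*

| Range of $m=\varepsilon^2n$ | $F_k$, three or more rounds | $F_2$, three or more rounds | $F_2$, two rounds |
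|---|---|---|---|
| $m\le1/s$ | $ns$ | $ns$ | $ns$ |
| $1/s\le m\le s^{1-1/k}$ | $(ns)^{\frac{k-1}{2k-1}}\varepsilon^{-\frac{2k}{2k-1}}$ | $(ns)^{1/3}\varepsilon^{-4/3}$ | $(ns)^{1/3}\varepsilon^{-4/3}$ |
| $s^{1-1/k}\le m\le s$ | $s^{1-1/k}/\varepsilon^2$ | $\sqrt s/\varepsilon^2$ | $(ns)^{1/3}\varepsilon^{-4/3}$ |
| $s\le m\le s^k$ | $n^{1-1/k}\varepsilon^{-2/k}$ | $\sqrt n/\varepsilon$ | $(ns)^{1/3}\varepsilon^{-4/3}$ |
| $m\ge s^k$ | $s^{k-1}/\varepsilon^2$ | $s/\varepsilon^2$ | $s/\varepsilon^2$ |

*Table 1: Communication complexity, up to polylogarithmic factors and an additive $s$. The last row is prior work, and the lower bound for unrestricted rounds in the fourth row is from [WZ12].*

In the example above the answer is $\tilde\Theta(s^{4/3})$, so neither earlier bound was tight. The third row is a plateau: the dimension grows by a factor $s^{1/k}$ at no cost, and then the cost rises again.

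The answer to Question 2 is no.

**Theorem 1.2** (Informal, Theorems 4.2 and 5.5). *Let $n\le s^k/\varepsilon^2$. For $k\ge2$, a two round protocol estimates $F_k$ with $\tilde O(B(X_2))$ bits. Two round protocols need $\Omega(B(X_2))$ bits if $k=2$, and for every $k>1$ if $m\ge s^{(k-1)/2}$.*

At $n=s^{k+1}$ and $\varepsilon^{-2}=s^{(k+1)/2}$ we have $X_2/X_3=s^{(k-1)/(2k(k+1))}$. So a third round saves a polynomial factor for every $k>1$.

For $F_2$, one round costs $\tilde\Theta(s\min\{n,\varepsilon^{-2}\})$ (Section 5.3). For example, at $n=s^2$ and $\varepsilon=s^{-1/2}$, one, two and three rounds cost $s^2$, $s^{5/3}$ and $s^{3/2}$ up to polylogarithmic factors. We do not determine the two round complexity in general for $k<2$, or for $k>2$ with $m<s^{(k-1)/2}$.

### 1.2 Our Techniques

**Two ways to sample an entry.** The share of $F$ due to the entry $x_i(j)$ is $x_i(j)x_i^{k-1}/F$. We show that it suffices to sample entries at $1/\varepsilon^2$ times this rate, together with a cheap sample that handles small coordinates. The estimator uses random thresholds, as in precision sampling [AKO11]. It removes bias by randomized multilevel telescoping [Gil08, RG15], and telescoping was brought to distributed moment estimation by [WXZ26].

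The difficulty is that nobody knows this rate. The server knows $x_i(j)$, while only the coordinator can learn $x_i$. We split it by the inequality

$$x_i(j)\,x_i^{k-1}\le\max\{X^{k-1}x_i(j)^k,\ x_i^k/X\}.$$

Servers volunteer entries according to the first term, and the coordinator queries random servers according to the second. The costs are $X^{k-1}/\varepsilon^2$ and $s/(X\varepsilon^2)$, which balance at the plateau. In very low dimension there are few large coordinates to query, and this gives the exponent $1/(2k-1)$.

**Charging each link separately.** The bound of [WZ12] holds even when all messages are broadcast. Our new bounds cannot, because a broadcast would tell every server which coordinates are large (Remark 4.3). We give each server its own random list of candidate coordinates. The list contains all the large ones, which form only a $\beta$ fraction of it. We prove that a bit on that server's link contributes $O(\varepsilon^2\beta)$ to the divergence between two input distributions whose moments differ by a factor $1+\Theta(\varepsilon)$.

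The framework is the interactive data processing inequality of Hadar, Liu, Polyanskiy and Shayevitz [HLPS19]. We obtain the factor $\beta$ from the cut-and-paste property of [BJKS04]. Isolating one link goes back to [PVZ16] and the $F_0$ bound of [WZ12].

**Why two rounds are not enough.** In the first round a server does not know whether the others hold any data, so most servers can use only their share of the budget. We place the input on a few such servers. The first round then fails to locate the large coordinates, and the second must sample blindly. As in [WZ12], we embed a two-party correlation problem into two groups of servers, but we account for the two rounds separately.

## 2 Preliminaries

### 2.1 Notation

Let $N=ns/\varepsilon$. Entries are at most $N^{O(1)}$, and $\tilde O$ hides powers of $\log N$. Constants $c,C$ and the notations $O,\Omega,\asymp$ may depend on $k$.

The *cost* $\mathsf C$ of a protocol is the maximum over inputs of the expected number of bits sent. Messages are self-delimiting. With unrestricted rounds a server speaks when addressed, and it sees only the transcript $\Pi_j$ of its own link.

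We always have $\mathsf C\ge s/2$. Otherwise some server is contacted with probability below $1/2$ on the zero input, and a non-zero vector there would too often be missed. A random binary string has entropy at most a constant times one plus its expected length. Hence $\sum_jH(\Pi_j)=O(\mathsf C)$ under any input distribution. In lower bounds, all information quantities are conditioned on the protocol's coins.

### 2.2 Sampling and Divergences

**Lemma 2.1.** *Let $z_j\ge0$ have sum $z$. Keep each $z_j$ independently with probability $p_j\ge\min\{1,\Lambda z_j/\delta\}$, and let $\hat z$ be the sum of $z_j/p_j$ over the kept terms. With probability $1-2e^{-\Omega(\Lambda)}$, we have $|\hat z-z|\le(\sqrt{z\delta}+\delta)/12$.*

*Proof.* The terms with $p_j<1$ are at most $\delta/\Lambda$ and have total variance at most $z\delta/\Lambda$. Apply Bernstein's inequality. ∎

We take $\Lambda$ to be a large constant times $\log N$.

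Write $D$ for relative entropy and $h^2(P,Q)=\frac12\sum(\sqrt P-\sqrt Q)^2$. The Hellinger distance $h$ is a metric, and $h^2$ is jointly convex and subadditive on products. We use the standard inequalities

$$\mathrm{TV}\le\sqrt2\,h,\qquad 2\,\mathrm{TV}^2\le D\le\chi^2,\qquad \sum\frac{(P-Q)^2}{P+Q}\le4h^2 .$$

If $Y\sim\mathrm{Ber}(q)$ and $M$ has law $M^y$ given $Y=y$, then

$$q(1-q)\,h^2(M^0,M^1)\le I(Y;M)\le\mathrm{TV}(M^0,M^1).\tag{1}$$

The left inequality follows from $D\ge2h^2$ and the triangle inequality. The right one holds because $M$ can be simulated from a channel that reveals $Y$ with probability $\mathrm{TV}(M^0,M^1)$ and erases it otherwise.

### 2.3 Known Lower Bounds

Both facts below hold for our error and cost conventions, by repetition and Markov's inequality.

**Fact 2.2** ([WZ12]; see also [EKM+24, Section 5.1]). *For $t$ above a constant, $F_k$ estimation with $t$ servers in dimension $n\ge t^k/\varepsilon^2$ costs $\Omega(t^{k-1}/\varepsilon^2)$.*

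**Fact 2.3.** *$F_k$ estimation with two servers costs $\Omega(\min\{n,\varepsilon^{-2}\})$.*

Fact 2.3 follows from the $\Omega(d)$ bound for finding the Hamming distance of two $d$-bit strings within $\sqrt d$ [CR12]. For binary vectors, $F_k(a+b)=|a|+|b|+(2^k-2)|a\wedge b|$.

## 3 Estimating $F_k$ from Sampled Entries

In the first round of our protocols, each server sends $\sum_ix_i(j)$ and $\sum_ix_i(j)^k$, to within a factor $2$. Assume $x\ne0$. Both $\sum_{i,j}x_i(j)^k$ and $\|x\|_1^k/n^{k-1}$ are at most $F$. Using the larger of them, the coordinator announces a unit of measurement in which

$$\sum_{i,j}x_i(j)=O(n),\qquad\sum_{i,j}x_i(j)^k=O(n),\qquad F\ge n.\tag{2}$$

We use this unit in Sections 3 and 4. In particular $m\le\varepsilon^2F$.

Call rates $\rho_{ij}\ge0$ *sufficient* if, for a fixed constant $c>0$ and all $i,j$,

$$\rho_{ij}\ge\min\Big\{1,\ \frac{c\,x_i(j)\,x_i^{k-1}}{\varepsilon^2F}\Big\}.\tag{3}$$

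Let $L=\lceil\log_2n\rceil$. The shared randomness provides independent variables $r_i$ and $\omega_{ij}$, uniform in $[0,1]$, and $\ell_i\in\{0,\dots,L\}$ with $\Pr[\ell_i\ge\ell]=2^{-\ell}$. Put

$$\tau_i=(mr_i/2)^{1/k},\qquad p_{ij}^\ell=\min\big\{1,\ 2^\ell\Lambda\max\{x_i(j)/\tau_i,\ \rho_{ij}\}\big\}.$$

The entry $x_i(j)$ is *sampled* if $\omega_{ij}\le p_{ij}^{\ell_i}$.

**Lemma 3.1.** *Fix sufficient rates. From the non-zero sampled entries and their rates, the coordinator can compute $\hat F$ with $\mathbb E(\hat F-F)^2=O(\varepsilon^2F^2\log^2N)$.*

*Proof.* Define

$$g_i(y)=m\Big(1-\frac{mr_i}{2y^k}\Big)_++m\int_1^\infty\Big(1-\frac{mr}{2y^k}\Big)_+dr,\qquad g_i(0)=0 .$$

This function is continuous and vanishes on $[0,\tau_i]$. Away from its corner it satisfies $0\le g_i'(y)\le k(m+y^k)/y$. Averaging over $r_i$ gives $\mathbb E\,g_i(y)=y^k$. Only the first term is random, and it lies in $[0,m]$, so $\mathrm{Var}\,g_i(y)\le my^k$.

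For $0\le\ell\le L$, let $\hat x_i^\ell$ be the sum of $x_i(j)/p_{ij}^\ell$ over the non-zero entries with $\omega_{ij}\le p_{ij}^\ell$. The coordinator knows $\hat x_i^\ell$ for $\ell\le\ell_i$. It outputs $\hat F=\sum_iZ_i$, where

$$Z_i=g_i(\hat x_i^0)+\sum_{\ell=1}^{\ell_i}2^\ell\big(g_i(\hat x_i^\ell)-g_i(\hat x_i^{\ell-1})\big).$$

Put $v_i=\varepsilon^2F(x_i^k+1)$, so that $\sum_iv_i\le2\varepsilon^2F^2$ by (2). We claim that

$$\mathbb E\big(g_i(\hat x_i^\ell)-g_i(x_i)\big)^2=O(2^{-\ell}v_i).\tag{4}$$

Assume $x_i>0$ and fix $r_i$. By (3), Lemma 2.1 applies with $\delta=2^{-\ell}\min\{\tau_i,\ \varepsilon^2F/(cx_i^{k-1})\}$. We always have $\hat x_i^\ell\le x_i+s\tau_i=N^{O(1)}$, so its failure event contributes at most $2^{-L}\varepsilon^2F$ to (4). Outside that event there are two cases.

- If $x_i<\tau_i/4$, then $\hat x_i^\ell<\tau_i$ and both values of $g_i$ are zero.
- Otherwise $\delta\le4x_i$ and $|\hat x_i^\ell-x_i|\le\sqrt{x_i\delta}/4\le x_i/2$. The squared difference is then at most $C(m+x_i^k)^2\delta/x_i=O\big(2^{-\ell}(m^2+\varepsilon^2Fx_i^k)\big)$.

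The second case has probability $O(x_i^k/m)$ over $r_i$. Since $m\le\varepsilon^2F$, this proves (4).

The sum defining $Z_i$ telescopes in expectation, so $\mathbb EZ_i=\mathbb E\,g_i(\hat x_i^L)$. By (4) and Cauchy–Schwarz, the bias of $\hat F$ is at most $C\sum_i\sqrt{v_i/n}=O(\varepsilon F)$.

The $\ell$-th correction is present with probability $2^{-\ell}$, independently of its value, so its second moment is $O(v_i)$ by (4). Also $\mathrm{Var}\,g_i(\hat x_i^0)=O(v_i)$. Hence $\mathrm{Var}\,Z_i=O((L+1)^2v_i)$. The $Z_i$ are independent, and the lemma follows. ∎

Replacing $\varepsilon$ by $\varepsilon/(C\log N)$ changes $B(X_2)$ and $B(X_3)$ by polylogarithmic factors. So it remains only to collect a sample with sufficient rates.

## 4 Protocols with Three and Two Rounds

Both protocols have a parameter $X\ge m^{1/k}$ and use the rates

$$\rho_{ij}=\max\{b_{ij},q_i\},\qquad b_{ij}=\frac{X^{k-1}\big(x_i(j)+x_i(j)^k\big)}{m}.$$

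The coordinator chooses the $q_i\in[0,1]$ independently of the variables $r,\omega,\ell$. The sample is collected in two parts.

*Volunteering.* Server $j$ sends each non-zero entry with $\omega_{ij}\le2^{\ell_i}\Lambda\max\{x_i(j)/\tau_i,b_{ij}\}$. We have $\mathbb E\,2^{\ell_i}\le L+1$, and $\mathbb E\,\tau_i^{-1}=O(m^{-1/k})$ because $k>1$. By (2) the cost is

$$\tilde O\big(s+n/m^{1/k}+nX^{k-1}/m\big)=\tilde O(s+X^{k-1}/\varepsilon^2).$$

*Querying.* The coordinator asks server $j$ for $x_i(j)$ whenever $\omega_{ij}\le2^{\ell_i}\Lambda q_i$. The cost is $\tilde O(s+s\sum_iq_i)$.

### 4.1 Three Rounds

**Theorem 4.1.** *For $k>1$ and $m\le s^k$, there is a three round protocol for $F_k$ estimation of cost $\tilde O(B(X_3))$.*

*Proof.* Sending everything costs $\tilde O(ns)$, so it suffices to achieve $\tilde O(s+X^{k-1}/\varepsilon^2)$ for $X=X_3$.

The first round establishes (2). In the second round the servers volunteer entries. They also send an independent pilot sample, which includes $x_i(j)$ with probability $\min\{1,\Lambda x_i(j)/X\}$. The pilot costs $\tilde O(n/X)$, and $n/X\le X^{k-1}/\varepsilon^2$. By Lemma 2.1, with probability $1-1/\mathrm{poly}(N)$ it gives estimates $y_i$ satisfying

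$$|y_i-x_i|\le\max\{x_i,X\}/6\quad\text{for all }i.\tag{5}$$

The coordinator sets

$$K=1+\frac1n\sum_{i:\,y_i\ge X}y_i^k,\qquad q_i=\begin{cases}\min\{1,\ y_i^k/(KXm)\}&\text{if }y_i\ge K^{1/k}X,\\0&\text{otherwise.}\end{cases}$$

Its queries are answered in the third round.

We check that the rates are sufficient when (5) holds. If $y_i\ge X$ then $y_i\le2x_i$. So $K=O(F/n)$, that is, $Km=O(\varepsilon^2F)$. It is therefore enough to show $\rho_{ij}=\Omega(\min\{1,w\})$ for $w=x_i(j)x_i^{k-1}/(Km)$.

- If $x_i\le2K^{1/k}X$, then $w\le(2X)^{k-1}x_i(j)/m=O(b_{ij})$.
- If $x_i(j)\ge x_i/X$, then $w\le X^{k-1}x_i(j)^k/m\le b_{ij}$.
- Otherwise $y_i\ge5x_i/6\ge K^{1/k}X$ and $w\le x_i^k/(KXm)$, so $\min\{1,w\}=O(q_i)$.

Correctness now follows from Lemma 3.1, conditioned on the pilot.

Whether or not (5) holds, the definition of $K$ gives

$$s\sum_iq_i\le\min\Big\{\frac{s}{X\varepsilon^2},\ \frac{sn}{X^k}\Big\}.$$

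The first term is at most $X^{k-1}/\varepsilon^2$ if $X\ge s^{1/k}$, and the second is if $X\ge(ms)^{1/(2k-1)}$. One of these conditions holds for $X_3$. ∎

### 4.2 Two Rounds

**Theorem 4.2.** *For $k\ge2$ and $m\le s^k$, there is a two round protocol for $F_k$ estimation of cost $\tilde O(B(X_2))$.*

*Proof.* We may assume $ms\ge1$. Otherwise $B(X_2)\ge ns$, and the servers send everything. Take $X=X_2$, which is at least $\max\{1,m^{1/k}\}$, and put $R=X(F/n)^{1/k}$.

If $x_i\le R$, then $b_{ij}$ alone satisfies (3), because $F\ge n$. When $X=n^{1/k}$ this covers every coordinate, and we take $q_i=0$.

Now let $X=(ms)^{1/(k+1)}$. CountSketch [CCF04] is a linear sketch of $O(w\log N)$ words that returns $y$ with $\|y-x\|_\infty\le\|x\|_2/\sqrt w$, with probability $1-1/\mathrm{poly}(N)$. Each server adds such a sketch, with $w=\lceil16n/X^2\rceil$, to its first message. Since $k\ge2$, we have $\|x\|_2\le\sqrt n(F/n)^{1/k}$, so the error is at most $R/4$.

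Every coordinate with $x_i>R$ has $y_i>3R/4$. Every coordinate with $y_i>3R/4$ has $x_i>R/2$, and there are at most $2^kn/X^k$ of those. Set $q_i=1$ on that many coordinates with the largest $y_i$, and $q_i=0$ elsewhere. These rates are sufficient.

Volunteered and queried entries both arrive in the second round. The sketches and queries cost $\tilde O(s+sn/X^2)=\tilde O(s+X^{k-1}/\varepsilon^2)$. ∎

**Remark 4.3.** Suppose the coordinator can broadcast. In Theorem 4.1, take $X=m^{1/k}$ and broadcast $K$ and the at most $\varepsilon^{-2}$ pairs $(i,y_i)$ with $y_i\ge K^{1/k}X$. The servers can then use $x_i(j)y_i^{k-1}/(Km)$ in place of $q_i$. Under (5) the resulting rates are sufficient, and the new terms sum to $O(\varepsilon^{-2})$. The cost falls to $\tilde O(s+\varepsilon^{-2}+n^{1-1/k}\varepsilon^{-2/k})$. So the second and third rows of Table 1 come from the privacy of the links.

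## 5 Lower Bounds

### 5.1 A Two-Party Inequality for Sparse Bits

For $0<\beta\le1/2$ and $0\le\theta\le1/2$, let $\mu_{\beta,\theta}$ be the law of two $\mathrm{Ber}(\beta)$ bits that are both $1$ with probability $(1+\theta)\beta^2$. A channel from $(U,V)$ to $\Pi$ is *rectangular* if $\Pr[\Pi=\pi\mid u,v]=a_\pi(u)b_\pi(v)$ for non-negative functions $a_\pi,b_\pi$.

**Lemma 5.1.** *Let $(U,V)$ consist of finitely many independent pairs $(U_i,V_i)$, and let $\Pi$ be the output of a rectangular channel. Let $P$ and $Q$ be the joint laws when the pairs are drawn from $\mu_{\beta,\theta}$ and $\mu_{\beta,0}$ respectively. With information measured under $P$,*

$$D(P_{U\Pi}\|Q_{U\Pi})\le C\theta^2\beta\,\big(I(U;\Pi\mid V)+I(V;\Pi\mid U)\big).$$

*Proof.* Following [HLPS19], consider

$$\Delta=I(U;V)-I(U;V\mid\Pi)=I(U;\Pi)-I(U;\Pi\mid V).$$

Rectangularity gives $Q(u,v,\pi)=Q(u,\pi)Q(v,\pi)/Q(\pi)$. Substituting this into $I(U;V)=D(P_{UV\Pi}\|Q_{UV\Pi})$ yields

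$$\Delta=D(P_{U\Pi}\|Q_{U\Pi})+D(P_{V\Pi}\|Q_{V\Pi})-D(P_\Pi\|Q_\Pi).\tag{6}$$

By data processing $\Delta\ge D(P_{U\Pi}\|Q_{U\Pi})$, so it suffices to bound $\Delta$.

*One pair.* Let $\Pi^{uv}$ be the output law on input $(u,v)$, and put $\eta=h^2(\Pi^{00},\Pi^{10})+h^2(\Pi^{00},\Pi^{01})$. Rectangularity gives $\Pi^{00}\Pi^{11}=\Pi^{01}\Pi^{10}$ pointwise, hence $h(\Pi^{00},\Pi^{11})=h(\Pi^{01},\Pi^{10})$. By the triangle inequality, any two of the four laws have $h^2=O(\eta)$. Next,

$$|P(u,\pi)-Q(u,\pi)|=\theta\beta^2|\Pi^{u1}(\pi)-\Pi^{u0}(\pi)|,\qquad Q(u,\pi)\ge\beta^2\big(\Pi^{u1}(\pi)+\Pi^{u0}(\pi)\big).$$

Therefore $\chi^2(P_{U\Pi}\|Q_{U\Pi})=O(\theta^2\beta^2\eta)$. The same holds for $V$, so (6) gives $\Delta=O(\theta^2\beta^2\eta)$.

On the other hand, $\Pr[V=0]\ge1/2$ and $\Pr[U=1\mid V=0]\in[\beta/2,\beta]$. By (1) and symmetry, $I(U;\Pi\mid V)+I(V;\Pi\mid U)=\Omega(\beta\eta)$. This proves the bound for one pair.

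*Many pairs.* Let $W_i=(U_{<i},V_{>i})$. Given $W_i$, the three variables $(U_i,V_i)$, $U_{>i}$ and $V_{<i}$ are independent. So the channel from $(U_i,V_i)$ to $\Pi$ is rectangular. The chain rule and independence give

$$I(U;\Pi)\le\sum_iI(U_i;\Pi\mid W_i),$$

$$I(U;\Pi\mid V)\ge\sum_iI(U_i;\Pi\mid V_i,W_i),\qquad I(V;\Pi\mid U)\ge\sum_iI(V_i;\Pi\mid U_i,W_i).$$

The first two inequalities bound $\Delta$ by the sum of its one-pair versions. Apply the one-pair bound to each term, and sum using the last two. ∎

### 5.2 Lower Bound for Any Number of Rounds

**Lemma 5.2.** *There is a constant $C_0\ge1$ with the following property. If $X\ge C_0$, $X^k\le\min\{s,n/C_0\}$ and $X^{2k-1}\le ms$, then $F_k$ estimation costs $\Omega(X^{k-1}/\varepsilon^2)$.*

*Proof.* Let $\beta=X^{1-k}$ and define $p\asymp X^{-k}$ by $p/(1-p)=\beta/((1-\beta)X)$. The distribution $P_\theta$ treats coordinates independently. For coordinate $i$, draw $U_i\sim\mathrm{Ber}(p)$. Then do the following independently for each server $j$.

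- If $U_i=1$, put $i$ in the list $J_j$ and draw $x_i(j)\sim\mathrm{Ber}(\beta(1+\theta))$.
- If $U_i=0$, put $i$ in $J_j$ with probability $1/X$. If it is there, draw $x_i(j)\sim\mathrm{Ber}\big(\beta(1-\frac{\theta\beta}{1-\beta})\big)$. Otherwise set $x_i(j)=0$.

By the choice of $p$, conditioned on the single list $J_j$, the pairs $(U_i,x_i(j))$ for $i\in J_j$ are independent with law $\mu_{\beta,\theta}$. Both bits vanish outside $J_j$. We take $\theta=A\varepsilon$ for a large constant $A$.

*The protocol distinguishes $P_\theta$ from $P_0$.* Let $Y\sim\mathrm{Bin}(s,\alpha)$ with $s\alpha\ge1/2$, and put $\phi(\alpha)=\mathbb EY^k$. Then

$$\phi(\alpha)\asymp\alpha\phi'(\alpha)\asymp(s\alpha)^k,\qquad\mathrm{Var}(Y^k)=O((s\alpha)^{2k-1}).\tag{7}$$

Indeed, for $Y'\sim\mathrm{Bin}(s-1,\alpha)$ and fixed $a>0$, we have $\mathbb E(Y'+1)^a\asymp(s\alpha)^a$. Moreover $\phi'(\alpha)=s\,\mathbb E[(Y'+1)^k-Y'^k]$, and the Efron–Stein inequality bounds the variance by $s\alpha\,\mathbb E[((Y'+1)^k-Y'^k)^2]$.

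With probability $0.99$ we have $|U|\asymp n/X^k$. Fix such a $U$. The $x_i$ are then independent binomials, with $\alpha=\beta(1+\theta)$ if $U_i=1$ and $\alpha=X^{-k}(1-\frac{\theta\beta}{1-\beta})$ otherwise. Put

$$\Phi=nX^{-k}(s\beta)^k=n(sX^{-k})^k.$$

By (7), each of the two kinds of coordinate contributes $\Theta(\Phi)$ to the mean of $F$. Taking $C_0$ large makes $\beta$ small, and then

$$\mathbb E_\theta[F\mid U]-\mathbb E_0[F\mid U]\ge(c-C\beta)\theta\Phi=\Omega(A\varepsilon\Phi).$$

Under either distribution,

$$\mathrm{Var}(F\mid U)=O\big(\Phi(s\beta)^{k-1}\big)=O\big(\Phi^2X^{2k-1}/(ns)\big)=O(\varepsilon^2\Phi^2).$$

For large $A$, a threshold test on the output, given $U$, therefore identifies the distribution with probability at least $0.8$. Write $J$ for all the lists and $\Pi$ for the full transcript. By Pinsker's inequality, the relative entropy $\mathcal D$ between the laws of $(U,J,\Pi)$ under $P_\theta$ and $P_0$ is $\Omega(1)$.

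*Each link contributes little.* Fix the coins. Let $R_j(\pi_j)$ be the set of inputs of server $j$ consistent with the link transcript $\pi_j$. The inputs producing a given full transcript form the product of these sets. The law of $(U,J)$ does not depend on $\theta$, and the inputs are independent given $(U,J)$. Hence

$$\mathcal D=\sum_j\mathbb E_\theta\log\frac{P_\theta(R_j(\Pi_j)\mid U,J_j)}{P_0(R_j(\Pi_j)\mid U,J_j)}.\tag{8}$$

Fix $j$ and $J_j$. Consider the channel that takes $(U,x(j))$, draws the other lists and inputs from $P_\theta$ given $U$, and outputs $\Pi_j$. It has the form $a_\pi(U)\mathbf 1[x(j)\in R_j(\pi)]$, so it is rectangular. The factor $a_\pi(U)$ cancels from the likelihood ratio. Thus the $j$-th term of (8) is exactly the divergence in Lemma 5.1, averaged over $J_j$, and it is $O(\theta^2\beta H(\Pi_j))$.

Summing over $j$ and averaging over the coins gives $\theta^2\beta\,\mathsf C=\Omega(1)$, which is the claim. ∎

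**Theorem 5.3.** *For $k>1$ and $m\le s^k$, every protocol for $F_k$ estimation costs $\Omega(B(X_3))$.*

*Proof.* We already have $\mathsf C\ge s/2$. If $s<C_0^k$, then $X_3=O(1)$ and Fact 2.3 suffices. So let $s\ge C_0^k$.

Suppose first that $ms\ge C_0^{2k-1}$, and take $X=\min\{s^{1/k},(ms)^{1/(2k-1)}\}\ge C_0$. If $n\ge C_0X^k$, Lemma 5.2 gives $\mathsf C=\Omega(X^{k-1}/\varepsilon^2)$. If not, the same bound holds because $X^{k-1}/\varepsilon^2\le ns/X^k\le C_0s$.

It remains to handle the term $m^{1/k}$ in $X_3$. If it is bounded by a constant, it is $O(X)$. Otherwise apply Fact 2.2 with $t=\lfloor m^{1/k}\rfloor\le s$.

Finally, if $ms<C_0^{2k-1}$, increase $\varepsilon$ until equality holds. This only makes the problem easier, and the previous case gives $\Omega(ns)$. If the new $\varepsilon$ would exceed $\varepsilon_0$, then $ns=O(1)$ and there is nothing to prove. ∎

### 5.3 Lower Bounds for One and Two Rounds

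Let $c_j$ be the maximum, over the inputs of server $j$, of the expected length of its first message. These maxima can be attained simultaneously, so $\sum_jc_j\le\mathsf C$. The $t$ cheapest servers therefore spend at most $t\mathsf C/s$ bits in the first round.

Applying Fact 2.3 to the two cheapest servers shows that one round protocols cost $\Omega(s\min\{n,\varepsilon^{-2}\})$. For $F_2$ this is matched, up to logarithms, by sending either the input or the sketch of [AMS99].

**Lemma 5.4.** *There is a constant $C_1$ with the following property. Let $t$ be an integer with $2\le t\le s/2$, $t^k\le n/C_1$ and $t^{k-1}\le m\le t^k/16$. Then every two round protocol for $F_k$ estimation costs $\Omega(\min\{sn/t^2,\ t^{k-1}/\varepsilon^2\})$.*

*Proof.* Split the $2t$ cheapest servers into $t$ *left* and $t$ *right* servers. The others hold zero. For a large constant $A$, and $C_1$ large in terms of $A$, put

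$$p=t^{-k},\qquad d=np\ge C_1,\qquad\sigma=\varepsilon\sqrt d\in[t^{-1/2},1/4],\qquad\theta=A/\sqrt d\le1/2.$$

Each coordinate independently joins a set $S$ with probability $p$. Each $i\in S$ receives an independent pair $(U_i,V_i)\sim\mu_{1/2,\theta}$. The *label* of a coordinate records whether it is in $S$ and, if so, its pair. Given the labels, the entries of the $2t$ servers are independent bits.

- For $i\notin S$, all of them are $\mathrm{Ber}(1/t)$.
- For $i\in S$, left entries are $\mathrm{Ber}(1/2+\sigma V_i)$ and right entries equal $U_i$.

Let $T=(T_j)$ be all the first round messages, and let $M=(M_j)$ be the second round messages of the left servers.

*Step 1: the messages reveal $\Omega(d)$ information.* For $i\in S$, write

$$\mathbb E[x_i^k\mid U_i,V_i]=\kappa_0+\kappa_1U_i+\kappa_2V_i+\kappa U_iV_i .$$

With $\psi(y)=(y+1)^k-y^k$ and $Y_\alpha\sim\mathrm{Bin}(t-1,\alpha)$,

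$$\kappa=t\int_{1/2}^{1/2+\sigma}\mathbb E[\psi(Y_\alpha+t)-\psi(Y_\alpha)]\,d\alpha=\Omega(\sigma t^k).$$

With probability $0.99$ we have $|S|\asymp d$. Given such labels, $F$ has mean $O(n)$, and by Efron–Stein its variance is $O(dt^{2k-1}+n)=O(dt^{2k-1})$. Suppose we know $|S|$, $|U|$, $|V|$ and the output. Then, with probability $0.85$, we can find $\sum_{i\in S}U_iV_i$ with error

$$O\Big(\frac{\varepsilon n+\sqrt{dt^{2k-1}}}{\sigma t^k}\Big)=O(\sqrt d).$$

The same holds if $\theta$ is replaced by $0$. This replacement shifts the mean of the sum by $\theta|S|/4=\Omega(A\sqrt d)$, while its standard deviation is $O(\sqrt d)$. For large $A$ the two cases are thus distinguished with probability $0.8$.

Given $S$, the channel from $(U,V)$ to $\Pi'=(T,M,|V|)$ is rectangular. From $(S,U,\Pi')$ one can resample the right inputs conditioned on their first messages, complete the protocol, and run this test. So Lemma 5.1 gives

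$$I(V;\Pi'\mid U,S)+I(U;\Pi'\mid V,S)=\Omega(d).$$

The count $|V|$ contributes at most $\log(d+1)$ given $S$. Also $M$ is independent of $U$ given $(S,V,T)$. For large $C_1$ we conclude that

$$I(V;T,M\mid U,S)+I(U;T\mid V,S)=\Omega(d).\tag{9}$$

*Step 2: one coordinate.* Fix $i$, the coins, and the labels $W_i$ of all other coordinates. The remaining entries of each server now act as independent private randomness. Write $Y_j=x_i(j)$. Under the condition $i\notin S$, define

$$a_i=\sum_jI(Y_j;T_j),\qquad b_i=\sum_{j\text{ left}}I(Y_j;M_j\mid T).$$

By (1), the laws of $T_j$ given $Y_j=0$ and $Y_j=1$ have $h^2\le2t\,I(Y_j;T_j)$. By convexity and subadditivity, any two product laws on $(Y_j)$ give laws of $T$ at distance

$$\mathrm{TV}=O(\sqrt{ta_i}).\tag{10}$$

Now condition on a value $T=y$. The pairs $(Y_j,M_j)$ are independent. The laws $M_j^0,M_j^1$ of $M_j$ given $Y_j$ do not depend on the label of $i$. For a left server $j$, let $q$ be the posterior probability of $Y_j=1$ when $i\notin S$. Let $q_v$ be the same probability when $i\in S$ and $V_i=v$.

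If $q\in\{0,1\}$, then $q_0=q_1$ and the law of $M_j$ does not depend on $V_i$. Otherwise the odds of $q_0$ are $t-1$ times those of $q$, and the odds of $q_1$ are $1+O(\sigma)$ times those of $q_0$. Consequently

$$q_0(1-q_0)\le t\,q(1-q),\qquad|q_1-q_0|=O(\sigma)\,q_0(1-q_0).$$

The $\chi^2$ divergence between the laws of $M_j$ for $V_i=1$ and $V_i=0$ is therefore at most

$$\frac{4(q_1-q_0)^2}{q_0(1-q_0)}\,h^2(M_j^0,M_j^1)=O\big(\sigma^2t\,I(Y_j;M_j\mid T=y)\big),$$

where we used (1), with information measured under $i\notin S$.

Sum over $j$, apply Pinsker's inequality, and average over $y$ drawn under $i\notin S$. By (10), switching to either true law of $T$ costs $O(\sqrt{ta_i})$. So for $i\in S$ and fixed $U_i$, the laws of $(T,M)$ for the two values of $V_i$ are at distance

$$\mathrm{TV}=O\big(\sqrt{ta_i}+\sigma\sqrt{tb_i}\big).\tag{11}$$

*Step 3: summing over coordinates.* The labels are independent, so the left side of (9) is at most

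$$p\sum_i\Big(I(V_i;T,M\mid i\in S,U_i,W_i)+I(U_i;T\mid i\in S,V_i,W_i)\Big).$$

By (1), (10) and (11), this is $O\big(p\sum_i\mathbb E[\sqrt{ta_i}+\sigma\sqrt{tb_i}]\big)$.

Given all labels, the entries of server $j$ are independent of each other and of $T_{-j}$. Also $I(Y_j;M_j\mid T)\le I(Y_j;T_j,M_j\mid T_{-j})$. Superadditivity of information, summed over the $2t$ servers, gives

$$(1-p)\sum_i\mathbb Ea_i\le\sum_jH(T_j)\le\frac{2t\,\mathsf C}{s},\qquad(1-p)\sum_i\mathbb Eb_i\le\sum_jH(\Pi_j)=O(\mathsf C).$$

Since $d=np$, (9) and Jensen's inequality yield

$$\sqrt{\frac{t^2\mathsf C}{sn}}+\sqrt{\frac{\sigma^2t\,\mathsf C}{n}}=\Omega(1).$$

Finally, $n/(\sigma^2t)=t^{k-1}/\varepsilon^2$. ∎

**Theorem 5.5.** *Let $m\le s^k$. Suppose that $k=2$, or that $k>1$ and $m\ge s^{(k-1)/2}$. Then every two round protocol for $F_k$ estimation costs $\Omega(B(X_2))$.*

*Proof.* If $k=2$ and $m<\sqrt s$, then $X_2\le X_3$ and Theorem 5.3 applies.

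Let $m\ge s^{(k-1)/2}$ and take $t=\lfloor cX_2\rfloor$ for a small constant $c$. If $t<2$ or $m>t^k/16$, then $X_2=O(m^{1/k})=O(X_3)$, and Theorem 5.3 applies again.

Otherwise the hypotheses of Lemma 5.4 hold, because $X_2\le s$, $X_2^k\le n$ and $X_2^{k-1}\le(ms)^{(k-1)/(k+1)}\le m$. Since $t^{k+1}\le ms$, the minimum in that lemma is $t^{k-1}/\varepsilon^2$. Together with $\mathsf C\ge s/2$, this proves the theorem. ∎
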